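\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\lo}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\LL}{\lo{L}}
\newcommand{\LH}{\ensuremath{\mathbf{L^{Horn}}}}
\newcommand{\LD}{\ensuremath{\mathbf{L^{Horn,\Diamond}}}}
\newcommand{\LB}{\ensuremath{\mathbf{L^{Horn,\Box}}}}
\newcommand{\fr}[1]{\mathcal{#1}}
\newcommand{\Di}{\Diamond}
\newcommand{\Pt}{\textsc{P}}
\newcommand{\NP}{\textsc{NP}}
\newcommand{\coNP}{\textsc{coNP}}
\newcommand{\PSpace}{\textsc{PSpace}}

\title{On the Horn Fragments of Reflexive Modal Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask for which normal modal logics the restriction to Horn clauses makes satisfiability tractable. For the full Horn fragment we classify all consistent normal extensions of \lo{T}: the problem is \Pt-complete for \lo{S5} and \lo{Triv}, and \NP-hard for every other one. For the Horn diamond fragment we classify all consistent normal extensions of \lo{S4}: the problem is \Pt-complete if the logic lies in one of seven explicit intervals, and \NP-hard otherwise. This yields a \Pt/\coNP-hard dichotomy for the description logic $\mathcal{EL}$ with one role over arbitrary classes of quasi-orders, extending the known one for universally definable classes. The Horn box fragment is \Pt-complete for all consistent normal extensions of \lo{S4}, but undecidable for some extensions of \lo{T} and of \lo{K4}. The classifications assume no completeness, decidability, or finite axiomatizability. Over arbitrary extensions of \lo{K}, both dichotomies fail unless the polynomial hierarchy collapses.
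\end{abstract}

\section{Introduction}

Applications of modal logic rarely use the basic system \lo{K} as it stands. Knowledge, time, and topological closure each call for further axioms, most often reflexivity (\lo{T}), transitivity (\lo{K4}), or both (\lo{S4}), and frequently for more than these. The resulting lattice of \emph{axiomatic extensions} is very large. Already above \lo{S4} there is a continuum of normal logics, including undecidable and Kripke incomplete ones~\cite{CZ97}. Every consistent logic in the lattice has an \NP-hard satisfiability problem, so tractability can only come from restricting the language.

\medskip

The best known restriction is to \emph{Horn clauses}. Bresolin, Mu\~noz-Velasco, and Sciavicco~\cite{BMS18} refined it by allowing only boxes, or only diamonds, inside literals, which gives the \emph{Horn box} and \emph{Horn diamond} fragments. For \lo{K}, \lo{T}, \lo{K4}, and \lo{S4} they proved that the Horn box fragment is \Pt-complete. They also proved that Horn diamond formulas are preserved under products of models, and that on reflexive frames all Horn formulas are. The frames of these four logics are themselves closed under products, but the frames of most logics are not. This suggests fixing the fragment and varying the logic: \emph{for which modal logics does each Horn restriction pay off?}

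\medskip

For the full Horn fragment, satisfiability is in \Pt{} for \lo{S5} and the standard Euclidean logics~\cite{FP87,CL94}, \PSpace-hard for all logics between \lo{K} and \lo{S4} or between \lo{K} and \lo{B}, and \NP-complete for \lo{S4.3}~\cite{CL94}. Formulas of bounded modal depth are treated in~\cite{Ngu00,Ngu05}, and binary Horn box clauses over \lo{T}, \lo{K4}, and \lo{S4} in~\cite{Wal19}. The work closest to ours is by Kurucz, Wolter, and Zakharyaschev~\cite{KWZ10} on the description logic $\mathcal{EL}$, which over quasi-orders is a variant of the Horn diamond fragment. They showed that, up to equivalence, exactly three \emph{universal} constraints on a quasi-order leave $\mathcal{EL}$ tractable: being a singleton, being an equivalence relation, and no constraint at all. Without global clauses the picture is different, and \lo{S4.3}, for example, becomes tractable~\cite{KKTWZ19}. The classifications in~\cite{HS08,MO12} concern Horn conditions on frames, with unrestricted modal formulas. Fragments defined by their connectives are surveyed in~\cite{BCGM26}.

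\medskip

In this paper we prove the following for consistent normal logics.
\begin{enumerate}
\item Among the extensions of \lo{T}, the Horn fragment is \Pt-complete for \lo{S5} and for the logic \lo{Triv} of one reflexive world. It is \NP-hard in all other cases (Theorem~\ref{th:horn}).
\item Among the extensions of \lo{S4}, the Horn diamond fragment is \Pt-complete in seven explicit intervals and \NP-hard outside them (Theorem~\ref{th:dia}). The classification is effective for finitely axiomatized logics, and it extends that of~\cite{KWZ10} to arbitrary classes of quasi-orders (Corollaries~\ref{cor:eff} and~\ref{cor:el}).
\item The Horn box fragment is \Pt-complete for every extension of \lo{S4}. It is undecidable for some extensions of \lo{T} and of \lo{K4}, even with binary clauses (Theorems~\ref{th:box} and~\ref{th:undec}). So \lo{S4} is the only one of the four logics of~\cite{BMS18} whose extensions all inherit the tractability proved there.
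\end{enumerate}
We also give a hardness criterion for transitive logics (Theorem~\ref{th:k4}), and show that the first two dichotomies fail over \lo{K} unless the polynomial hierarchy collapses (Theorem~\ref{th:k}). We know of no earlier classification of a Horn fragment over all extensions of \lo{T} or \lo{S4}.

\medskip

Several of our tools are familiar. That a hidden disjunction causes intractability is a standard theme for $\mathcal{EL}$~\cite{BBL05,KWZ10}. We also use a Horn version of the Jankov--Fine formulas~\cite{Fin74,CZ97}, Ladner's encoding of quantifiers by trees~\cite{Lad77,CL94}, and completion rules in the style of~\cite{BBL05}. We claim no priority for the individual upper bounds in Theorem~\ref{th:dia}: those for \lo{S4} and \lo{S5} are known and, as we recall it, \cite{KWZ10} also treats Noetherian partial orders, the frames of \lo{Grz}. The main new point is that the lists of tractable cases are complete.

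\medskip

Section~2 fixes the notation. Section~3 studies when Horn formulas can express a disjunction, and Section~4 derives the complexity results. Section~5 lists the cases that remain open.

\section{Syntax and Semantics}

We use the unimodal language and the clausal fragments of~\cite{BMS18}. \emph{Positive literals} are given by
\[
\lambda ::= \top \mid p \mid \Di\lambda \mid \Box\lambda .
\]
A \emph{Horn clause} has the form $\Box^s(\lambda_1\wedge\dots\wedge\lambda_n\to\lambda)$, where $s,n\ge0$ and the head $\lambda$ is a positive literal or $\bot$. It is \emph{negative} if its head is $\bot$. A \emph{Horn formula} is a conjunction of Horn clauses. It is a \emph{Horn diamond} formula if its literals contain no $\Box$ (the prefix $\Box^s$ is still allowed), and a \emph{Horn box} formula if they contain no $\Di$. A \emph{core box} formula is a Horn box formula with at most two literals per clause. The first three fragments of a logic \LL{} are denoted by \LH, \LD, and \LB.

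\medskip

A \emph{logic} is always a normal modal logic, and $\LL\oplus\alpha$ is the least logic containing \LL{} and $\alpha$. A formula $\varphi$ is \emph{\LL-satisfiable} if $\neg\varphi\notin\LL$. When \LL{} is the logic of a class of frames, this is satisfiability in that class. A formula is $(\LL_1\cap\LL_2)$-satisfiable if and only if it is $\LL_1$-satisfiable or $\LL_2$-satisfiable. By the complexity of a fragment we mean that of its satisfiability problem.

An \emph{\LL-model} is a Kripke model in which every formula of \LL{} is true at every world, and an \emph{\LL-frame} is a frame that validates \LL. We freely use the following standard facts~\cite{CZ97}.
\begin{itemize}
\item A formula is \LL-satisfiable if and only if it is true at a world $w$ of an \LL-model. The model can be taken to be generated by $w$, reflexive if $\LL\supseteq\lo{T}$, and transitive if $\LL\supseteq\lo{K4}$.
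\item If a substitution instance of $\varphi$ is \LL-satisfiable, then so is $\varphi$.
\item Generated submodels of \LL-models are \LL-models. Generated subframes and p-morphic images of \LL-frames are \LL-frames.
\item If the frame of an \LL-model has a p-morphism onto a finite frame $\fr F$, and each fibre is defined in the model by a formula, then $\fr F$ is an \LL-frame. Indeed, every valuation on $\fr F$ pulls back to a substitution. We call such a p-morphism \emph{definable}.
\end{itemize}

We need the axioms
\[
B: p\to\Box\Di p,\qquad M:\Box\Di p\to\Di\Box p,\qquad G:\Box(\Box(p\to\Box p)\to p)\to p,
\]
and the logics $\lo{S5}=\lo{S4}\oplus B$, $\lo{S4.1}=\lo{S4}\oplus M$, $\lo{Grz}=\lo{S4}\oplus G$, and $\lo{Triv}=\lo{S5}\oplus M$. The suffix \lo{.2} denotes the addition of $\Di\Box p\to\Box\Di p$.

A \emph{cluster} of a quasi-order is a maximal set of mutually accessible worlds. The logics \lo{S4}, \lo{S4.1}, and \lo{Grz} are determined, respectively, by the finite rooted quasi-orders, by those whose maximal clusters are singletons, and by those in which all clusters are singletons. The logics \lo{S4.2}, \lo{S4.1.2}, and \lo{Grz.2} are determined by the frames in these three classes that have a greatest cluster. Finally, \lo{S5} is determined by the finite clusters, and \lo{Triv} by one reflexive world~\cite{CZ97}. In particular, these eight logics are decidable.

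\section{Expressive Power}

In this section we show that Horn formulas can express a disjunction unless the logic has a rich supply of models. We treat first the Horn diamond fragment over \lo{S4} (Theorem~\ref{th:intervals}), and then the full Horn fragment (Theorem~\ref{th:trees}).

\medskip

Two formulas are \emph{compatible} in \LL{} if they have substitution instances that are true at the same world of some \LL-model. For example, this holds if they are true at the same world of an \LL-frame under two different valuations, since their letters can be renamed apart. We say that \LH{} (resp., \LD) \emph{expresses a choice} if the fragment contains a formula $\gamma$ and two conjunctions $N_1,N_2$ of negative clauses such that:
\begin{itemize}
\item $\gamma\wedge N_1$ and $\gamma\wedge N_2$ are compatible in \LL;
\item $\gamma\wedge N_1\wedge N_2$ is not \LL-satisfiable.
\end{itemize}
Compatibility is stronger than separate satisfiability. It will allow us to make many independent choices in one model.

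\medskip

A \emph{pre-lattice} is a finite quasi-order whose clusters form a lattice. Products of frames are taken coordinatewise, as in~\cite{BMS18}, so a product of pre-lattices is a pre-lattice. Our first lemma turns a missing product into a choice.

\begin{lem}\label{lem:product}
Let $\LL\supseteq\lo{S4}$, and let $\fr G$ be a finite rooted \LL-frame. Let $\fr F_1,\fr F_2$ be pre-lattices, each a p-morphic image of a generated subframe of $\fr G$. If $\fr F=\fr F_1\times\fr F_2$ is not an \LL-frame, then \LD{} expresses a choice.
\end{lem}

\begin{proof}
Write the elements of $\fr F$ as $a=(a_1,a_2)$, and fix a least element $0$ and a greatest element $1$. We use letters $r,z_1,z_2$, and $p_a$ for $a\in\fr F$. Let $\gamma$ be the conjunction of $\Di r$, $\Box(r\to p_0)$, $\Box(\top\to\Di p_1)$, and the following clauses, where $i\in\{1,2\}$:
\begin{align}
&\Box(\Di p_a\wedge\Di p_b\to\Di p_c) &&\text{if every common lower bound of $a,b$ is below $c$,}\label{eq:meet}\\
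&\Box(p_a\wedge\Di p_b\to z_i) &&\text{if $a_i\not\le b_i$,}\label{eq:order}\\
&\Box(p_a\wedge p_b\to z_i) &&\text{if $a_i\ne b_i$.}\label{eq:diff}
\end{align}
Let $N_i=\Box(r\wedge\Di z_i\to\bot)$.

We first satisfy $\gamma\wedge N_i$ at a fixed root of $\fr G$. Let $h$ be a p-morphism from a generated subframe $\fr G_i$ onto $\fr F_i$. Make $r$ true at exactly one world, chosen in $h^{-1}(0_i)$. At $u\in\fr G_i$, make $z_i$ false, $z_{3-i}$ true, and $p_a$ true if and only if $h(u)=a_i$. Outside $\fr G_i$, make all letters except $r$ true.

Outside $\fr G_i$, the heads of all boxed clauses of $\gamma$ hold by reflexivity. At $u\in\fr G_i$, the literal $\Di p_a$ holds if and only if $h(u)\le a_i$. If $h(u)\le a_i,b_i$, then pairing $h(u)$ with $0_{3-i}$ gives a common lower bound of $a$ and $b$. Hence $h(u)\le c_i$ for $c$ as in~\eqref{eq:meet}, and~\eqref{eq:meet} holds. The bodies of~\eqref{eq:order} and~\eqref{eq:diff} with index $i$ are false at $u$, and the remaining clauses and $N_i$ are immediate. Thus $\gamma\wedge N_1$ and $\gamma\wedge N_2$ are compatible.

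Now suppose that $\gamma\wedge N_1\wedge N_2$ is true at a world of a reflexive and transitive \LL-model. Pass to the submodel generated by a successor $w$ that satisfies $r$. There $z_1$ and $z_2$ are false everywhere. For a world $u$, let $U(u)=\{a\mid u\Vdash\Di p_a\}$. This set contains $1$ and, by~\eqref{eq:meet}, is closed upwards and under meets. So it has the form ${\uparrow}m=\{a\mid m\le a\}$. If $u\Vdash p_a$, then $a$ is unique by~\eqref{eq:diff}, and $U(u)={\uparrow}a$ by~\eqref{eq:order}.

Fix a representative of each cluster of $\fr F$. Put $g(u)=a$ if $u\Vdash p_a$, and otherwise let $g(u)$ be the representative $m$ with $U(u)={\uparrow}m$. The fibres of $g$ are definable, and $U(u)={\uparrow}g(u)$ for all $u$. If $u$ sees $v$, then $U(v)\subseteq U(u)$, so $g(u)\le g(v)$. If $g(u)\le b$, then $u$ sees a world satisfying $p_b$, which $g$ maps to $b$. Since $g(w)=0$, the map $g$ is a definable p-morphism onto $\fr F$. So $\fr F$ is an \LL-frame, a contradiction.
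\end{proof}

We shall apply the lemma starting from five small quasi-orders:
\begin{itemize}
\item $\fr C$ is the two-element cluster, and $\fr I$ is the two-element chain;
\item $\fr D$ is a two-element cluster with one further world above it;
\item $\fr E$ is a two-element cluster with one further world below it;
\item $\fr E'$ is $\fr E$ with one further maximal world, seen only by itself and the root.
\end{itemize}
Their products generate all finite rooted quasi-orders with a greatest cluster. Facts of this kind are known (see~\cite{HL08} for \lo{S4.2}), and we include a short proof.

\begin{lem}\label{lem:cover}
Let $\fr F$ be a finite rooted quasi-order with a greatest cluster. Then $\fr F$ is a p-morphic image of a finite power of:
\begin{enumerate}
\item $\fr C$, if $\fr F$ is a cluster;
\item $\fr I$, if all clusters are singletons;
\item $\fr D$, if the greatest cluster is a singleton;
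\item $\fr I\times\fr C$, in every case.
\end{enumerate}
\end{lem}

\begin{proof}
Let $n=|\fr F|$. For each cluster $K$ fix a surjection $g_K:\fr C^n\to K$. This already proves (1).

Identify $\fr I^n$ with the powerset of $\fr F$. If the elements of $S\subseteq\fr F$ are pairwise comparable, let $f(S)$ be the greatest cluster that meets $S$, or the root cluster if $S=\emptyset$. Otherwise, let $f(S)$ be the greatest cluster of $\fr F$. The map $f$ is monotone, and if $f(S)\le K$ and $a\in K$, then $f(S\cup\{a\})=K$. So $f$ is a p-morphism onto the poset of clusters, which proves (2). For (4), use the map $(S,y)\mapsto g_{f(S)}(y)$ on $\fr I^n\times\fr C^n$.

For (3), let $\pi:\fr D^n\to\fr I^n$ collapse the lower cluster in each coordinate, and regard $\fr C^n$ as the root cluster of $\fr D^n$. Send $(x,y)\in\fr D^n\times\fr D^n$ to $g_{f(\pi(x))}(y)$ if $y\in\fr C^n$, and to the greatest world of $\fr F$ otherwise. On the pairs of the first kind this is a p-morphism, as in (4). The other pairs form an upward closed set, and their image is a world that is seen by all worlds and sees only itself. So the whole map is a p-morphism.
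\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{l|l|l|l}
test frames & lower logic & upper logic & generator\\ \hline
one reflexive world & \lo{Triv} & \lo{Triv} & \\
$\fr C$ & \lo{S5} & \lo{S5} & $\fr C$\\
$\fr I$ & \lo{Grz} & \lo{Grz.2} & $\fr I$\\
$\fr D$ & \lo{S4.1} & \lo{S4.1.2} & $\fr D$\\
$\fr E$, $\fr E'$ & \lo{S4} & \lo{S4.2} & $\fr I\times\fr C$
\end{tabular}
\caption{Test frames and the logics associated with them.}\label{tab:rows}
\end{table}

Given a consistent logic $\LL\supseteq\lo{S4}$, call a row of Table~\ref{tab:rows} \emph{active} if at least one of its test frames is an \LL-frame. The first row is always active, because every reflexive model maps definably onto one reflexive world. Let $\LL^-$ (resp., $\LL^+$) be the intersection of the lower (resp., upper) logics of the active rows. The next lemma is a variant of standard splitting arguments~\cite{CZ97}.

\begin{lem}\label{lem:test}
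If $\LL\supseteq\lo{S4}$ is consistent, then $\LL^-\subseteq\LL$.
\end{lem}

\begin{proof}
Let $\varphi$ be true at $w$ in a reflexive and transitive \LL-model generated by $w$. We show that $\varphi$ is satisfiable in the lower logic of an active row. Say that an axiom \emph{holds} if all its substitution instances are true throughout this model, and that it \emph{fails} otherwise. The formulas that hold form a logic. We make four observations.

\emph{(a) If $B$ fails, then $\fr I$ is an \LL-frame.} Some world satisfies $\xi\wedge\Di\Box\neg\xi$ for a formula $\xi$. Let $X$ be the set of worlds where $\Di\xi\wedge\Di\Box\neg\xi$ is false. It is upward closed and $w\notin X$. Every world outside $X$ sees a world satisfying $\Box\neg\xi$, which lies in $X$. So $X$ and its complement are the fibres of a definable p-morphism onto $\fr I$.

\emph{(b) If $M$ fails, then $\fr C$ is an \LL-frame.} For some $\eta$, the upward closed set $Y$ defined by $\Box(\Di\eta\wedge\Di\neg\eta)$ is non-empty. The truth value of $\eta$ gives a definable p-morphism from $Y$ onto $\fr C$.

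\emph{(c) If $B$ and $M$ fail, then $\fr E$ or $\fr E'$ is an \LL-frame.} Suppose that $Y$ contains all worlds. Map $X$ to the upper cluster of $\fr E$ according to $\eta$, and the other worlds to the root. This is a definable p-morphism onto $\fr E$.

Otherwise $w\notin Y$. Let $Z$ be the upward closed set of worlds that see no world of $Y$. Every world outside $Y$ sees a world where $\Di\eta\wedge\Di\neg\eta$ is false, and that world lies in $Z$. Hence the worlds outside $Y\cup Z$, which include $w$, see both $Y$ and $Z$. Map them to the root of $\fr E'$, map $Y$ to the two-element cluster according to $\eta$, and map $Z$ to the remaining world. This is a definable p-morphism onto $\fr E'$.

\emph{(d) If $M$ holds and $G$ fails, then $\fr D$ is an \LL-frame.} There are a formula $\zeta$ and a generated submodel, with a root falsifying $\zeta$, in which $\neg\zeta\to\Di(\zeta\wedge\Di\neg\zeta)$ is true everywhere. Partition this submodel by the formulas $\neg\zeta$, $\zeta\wedge\Di\neg\zeta$, and $\Box\zeta$. Each world in the first two parts sees both of these parts. It also sees the third, since otherwise it would satisfy $\Box(\Di\zeta\wedge\Di\neg\zeta)$, contrary to $M$. The partition therefore gives a definable p-morphism onto $\fr D$.

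Now, if $B$ and $M$ hold, then $\varphi$ is \lo{Triv}-satisfiable. If $B$ holds and $M$ fails, then $\varphi$ is \lo{S5}-satisfiable and (b) applies. If $M$ holds and $B$ fails, then either $G$ holds, so that $\varphi$ is \lo{Grz}-satisfiable and (a) applies, or $\varphi$ is \lo{S4.1}-satisfiable and (d) applies. If both fail, then $\varphi$ is \lo{S4}-satisfiable and (c) applies.
\end{proof}

Write $[\LL_1,\LL_2]$ for the set of logics between $\LL_1$ and $\LL_2$. In Table~\ref{tab:rows}, all logics are contained in \lo{Triv}, the last three rows decrease in both columns of logics, and $\lo{S4.2}\subseteq\lo{S5}$. So $[\LL^-,\LL^+]$ is always one of the following \emph{seven intervals}:
\begin{equation}\label{eq:seven}
\begin{gathered}
\{\lo{Triv}\},\quad \{\lo{S5}\},\quad [\lo{Grz},\lo{Grz.2}],\quad [\lo{S4.1},\lo{S4.1.2}],\quad [\lo{S4},\lo{S4.2}],\\
[\,\lo{S5}\cap\lo{Grz},\ \lo{S5}\cap\lo{Grz.2}\,],\qquad [\,\lo{S5}\cap\lo{S4.1},\ \lo{S5}\cap\lo{S4.1.2}\,].
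\end{gathered}
\end{equation}

\begin{thm}\label{th:intervals}
Let $\LL\supseteq\lo{S4}$ be consistent. If $\LL\subseteq\LL^+$, then \LL{} lies in one of the seven intervals. If $\LL\not\subseteq\LL^+$, then \LD{} expresses a choice.
\end{thm}

\begin{proof}
The first claim follows from Lemma~\ref{lem:test}. For the second, take an active row whose upper logic does not contain \LL. It is not the first row. Some finite rooted frame of this upper logic is not an \LL-frame. By Lemma~\ref{lem:cover}, some power of the generator $\fr H$ of the row is not an \LL-frame either. Projections are p-morphisms, so there is a least $k\ge0$ such that $\fr H^{2^k}$ is not an \LL-frame.

If $k>0$, apply Lemma~\ref{lem:product} with $\fr G=\fr F_1=\fr F_2=\fr H^{2^{k-1}}$. If $k=0$, the row is the last one, since in the others the generator is the test frame. Then $\fr I\times\fr C$ is not an \LL-frame, while some $\fr G\in\{\fr E,\fr E'\}$ is. The frame $\fr G$ has $\fr C$ as a generated subframe, and it maps onto $\fr I$ by collapsing all worlds other than the root. So Lemma~\ref{lem:product} applies again.
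\end{proof}

We now turn to the full Horn fragment. Without transitivity we cannot describe finite frames by formulas as we did above, so we work with definable binary trees. Take letters $p_s$ for the binary strings $s$ of length at most $n$, and let $\tau_n=\gamma_n\wedge\Delta_n$, where
\[
\gamma_n=p_\varepsilon\wedge\bigwedge_{|s|<n,\ b\in\{0,1\}}\Box^{|s|}(p_s\to\Di p_{sb}),
\qquad
\Delta_n=\bigwedge_{\substack{|s|=|t|<n,\ s\ne t\\ b\in\{0,1\}}}\Box^{|s|}(p_s\wedge\Di p_{tb}\to\bot).
\]
Let $\theta=\Di\Box q\wedge\Di\Di\neg q$. We call \LL{} \emph{branching} if $\bigwedge_{k\le n}(\Di^k\theta\wedge\Box^k\Di\top)$ is \LL-satisfiable for every $n$.

\begin{thm}\label{th:trees}
If \LL{} is branching, then either every $\tau_n$ is \LL-satisfiable, or \LH{} expresses a choice.
\end{thm}

\begin{proof}
Suppose that $\tau_n$ is not \LL-satisfiable. Let $\delta$ be the conjunction, for $k\le n$, of the Horn clauses
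\[
\Di^k d,\qquad \Box^k(\top\to\Di\top),\qquad \Box^k(d\to\Di\Box q),\qquad \Box^k(d\wedge\Box\Box q\to\bot).
\]
Then $\delta$ implies $\Di^k\theta$ for all $k\le n$. The formula $\gamma=\delta\wedge\gamma_n$ is \LL-satisfiable, as we see by substituting $\theta$ for $d$ and $\top$ for every $p_s$. Choose a maximal set $N_1$ of clauses of $\Delta_n$ such that $\gamma\wedge N_1$ is \LL-satisfiable, say at a world $w$ of an \LL-model. Some clause
\[
N_2=\Box^i(p_s\wedge\Di p_{tb}\to\bot)
\]
of $\Delta_n$ is not in $N_1$, and by maximality $\gamma\wedge N_1\wedge N_2$ is not \LL-satisfiable. Here $i=|s|=|t|\ge1$.

It remains to find an instance of $\gamma\wedge N_2$ that is true at $w$. Let $\sigma$ fix $d$ and $q$, and put
\[
\sigma(p_u)=\Di^{i-1-|u|}\theta\ \text{ for }|u|<i,\qquad
\sigma(p_s)=\Box q,\qquad \sigma(p_t)=\Di\neg q,\qquad \sigma(p_{tb})=\neg q,
\]
with $\sigma(p_u)=\top$ in all other cases. Then $\sigma(N_2)$ is valid, and $\sigma(\delta)=\delta$ and $\sigma(p_\varepsilon)=\Di^{i-1}\theta$ are true at $w$. Consider a clause $\Box^{|u|}(p_u\to\Di p_{uc})$ of $\gamma_n$.
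\begin{itemize}
\item If $|u|<i-1$ or $uc=tb$, its body and head become the same formula.
\item If $|u|=i-1$, its body becomes $\theta$. Its head becomes $\Di\Box q$, $\Di\Di\neg q$, or $\Di\top$, each of which follows from $\theta$.
\item Otherwise its head becomes $\Di\top$, and the clause follows from $\delta$.
\end{itemize}
So $\sigma(\gamma\wedge N_2)$ is true at $w$, as required.
\end{proof}

\section{Complexity}

In this section we classify the Horn diamond fragments (Theorem~\ref{th:dia}), then the Horn fragments (Theorem~\ref{th:horn}), and finally the Horn box fragments (Theorem~\ref{th:box}), showing along the way how far the results extend. For consistent \LL, a propositional formula is \LL-satisfiable exactly when it is classically satisfiable. Hence all three fragments are \Pt-hard, and for \Pt-completeness we need only upper bounds.

\begin{lem}\label{lem:choice}
If \LH{} (resp., \LD) expresses a choice, then it is \NP-hard.
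\end{lem}

\begin{proof}
Let $\gamma,N_1,N_2$ be as in the definition, and let $\sigma_1(\gamma\wedge N_1)$ and $\sigma_2(\gamma\wedge N_2)$ be true at a world $w$ of an \LL-model. Take fresh letters $x_1,x_2$. For each $i$ and each clause $\Box^s(\beta\to\bot)$ of $N_i$, take a fresh letter $z$ and add to $\gamma$ the clauses $\Box^s(\beta\to z)$ and $\Di^s z\to x_i$. Call the result $\gamma'$. It belongs to the same fragment as $\gamma$.

Since $\gamma'\wedge\neg x_i$ implies $\gamma\wedge N_i$, the formula $\gamma'\to x_1\vee x_2$ belongs to \LL. Extend $\sigma_i$ by sending $x_i$ and the letters $z$ introduced for $N_i$ to $\bot$, and the other fresh letters to $\top$. Then $\sigma_i(\gamma')$ is true at $w$.

Given a propositional formula $\chi$ in conjunctive normal form, take for each variable $v$ a copy $\gamma^v$ of $\gamma'$ in separate letters, and let
\[
\varphi_\chi=\bigwedge_v\gamma^v\ \wedge\bigwedge_{c\text{ a clause of }\chi}\Big(\bigwedge_{v\in c}x_1^v\wedge\bigwedge_{\neg v\in c}x_2^v\to\bot\Big).
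\]
If an assignment satisfies $\chi$, apply $\sigma_1$ to the copies of the true variables and $\sigma_2$ to the others. The resulting instance of $\varphi_\chi$ is true at $w$.

Conversely, let $\varphi_\chi$ be true at a world of an \LL-model, and make $v$ true if and only if $x_1^v$ is false there. Each clause $c$ contains either some $v$ with $x_1^v$ false, or some $\neg v$ with $x_2^v$ false and hence $x_1^v$ true. So the assignment satisfies $\chi$. As $\gamma'$ is fixed, the reduction is polynomial.
\end{proof}

The next lemma provides the upper bounds for the Horn diamond fragment.

\begin{lem}\label{lem:alg}
For $\LL\in\{\lo{S4},\lo{S4.1},\lo{Grz}\}$, a Horn diamond formula is \LL-satisfiable if and only if it is \lo{L.2}-satisfiable, and this can be decided in polynomial time.
\end{lem}

\begin{proof}
Let $P$ consist of $\top$ and the letters of the input $\varphi$. By an \emph{atom} we mean $\bot$, $p$, or $\Di p$, for $p\in P$. In \lo{S4} we may write $\varphi$ as $\varphi_0\wedge\Box\varphi_1$, where $\varphi_0$ and $\varphi_1$ are conjunctions of prefix-free Horn clauses over atoms. We compute the least family of sets of atoms $t_i$, for $i\in P\cup\{*\}$, that satisfies the following rules for all $p,q\in P$.
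\begin{enumerate}
\item[(R1)] $\top\in t_i$ and $p\in t_p$. If $p\in t_i$, then $\Di p\in t_i$.
\item[(R2)] Every $t_i$ is closed under the clauses of $\varphi_1$, and $t_*$ also under those of $\varphi_0$.
\item[(R3)] If $\Di p\in t_i$, then every atom of $t_p$ of the form $\bot$ or $\Di q$ belongs to $t_i$.
\item[(R4)] If $\Di q\in t_p$ and $\Di p\in t_q$, then $t_p\subseteq t_q$.
\end{enumerate}
Rule (R4) is used for all $p,q$ if $\LL=\lo{Grz}$, only when $\top\in\{p,q\}$ if $\LL=\lo{S4.1}$, and never if $\LL=\lo{S4}$. The computation takes polynomial time. It suffices to show that \LL-satisfiability implies $\bot\notin t_*$, and that $\bot\notin t_*$ implies \lo{L.2}-satisfiability.

Let $\varphi$ be true at a root $w$ of a model on a finite \LL-frame. Call a world $u$ \emph{$p$-maximal} if it satisfies $p$ and is seen by each of its successors that satisfy $p$. Every world satisfying $\Di p$ sees a $p$-maximal one. Let $s_p$ be the set of atoms true at all $p$-maximal worlds (all atoms, if there is no such world), and let $s_*$ be the set of atoms true at $w$. This family clearly satisfies (R1) and (R2), and it satisfies (R3) by transitivity.

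For (R4), let $\Di q\in s_p$ and $\Di p\in s_q$, and let $u$ be $q$-maximal. Then $u$ sees a $p$-maximal world $v$, which sees a world satisfying $q$, which in turn sees $u$. So $u$ and $v$ lie in one cluster. For \lo{Grz}, this cluster is a singleton. For \lo{S4.1}, it contains a $\top$-maximal world, so it is a maximal cluster and again a singleton. Thus $u=v$ is $p$-maximal, and $s_p\subseteq s_q$. By minimality $t_*\subseteq s_*$, so $\bot\notin t_*$.

Now assume $\bot\notin t_*$. Define a model on $W=\{i\mid\bot\notin t_i\}$ in which a letter holds at $i$ if it belongs to $t_i$, and $i$ sees $j$ if $i=j$, or $j\in P$ and $\Di j\in t_i$. By (R3) the relation is transitive. If $\Di p\in t_i$ and $i\in W$, then $p\in W$ by (R3), so $i$ sees a world satisfying $p$. Conversely, if $i$ sees $j$ and $p\in t_j$, then $\Di p\in t_i$ by (R1) and (R3). So $t_i$ is exactly the set of atoms true at $i$, and $\varphi$ is true at $*$ by (R2).

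Every world sees the world $\top$, so there is a greatest cluster. By (R4), the valuation is constant on this cluster in the case of \lo{S4.1}, and on every cluster in the case of \lo{Grz}. Collapsing such clusters to single worlds preserves truth. In all three cases we obtain a model of $\varphi$ on an \lo{L.2}-frame.
\end{proof}

\begin{thm}\label{th:dia}
Let $\LL\supseteq\lo{S4}$ be a consistent normal logic. The satisfiability problem for \LD{} is \Pt-complete if \LL{} lies in one of the seven intervals~\eqref{eq:seven}, and \NP-hard otherwise.
\end{thm}

\begin{proof}
Hardness follows from Theorem~\ref{th:intervals} and Lemma~\ref{lem:choice}. Horn satisfiability is in \Pt{} for \lo{S5}~\cite{FP87,CL94}, and for \lo{Triv} by erasing the modalities. By Lemma~\ref{lem:alg}, the two ends of each interval have the same satisfiable Horn diamond formulas, and at most two polynomial tests recognize them. Every logic between the two ends has those same satisfiable Horn diamond formulas.
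\end{proof}

The seven intervals give seven different fragments. Indeed, by the proof of Lemma~\ref{lem:product} (with a one-element second factor), each pre-lattice has a Horn diamond formula that is \LL-satisfiable exactly when the pre-lattice is an \LL-frame. The seven lower ends differ in which of $\fr C$, $\fr I$, $\fr D$, and $\fr I\times\fr C$ are their frames.

The last five intervals consist of sublogics of \lo{Grz.2}. So, apart from \lo{S5} and \lo{Triv}, every consistent extension of \lo{S4} of finite depth or finite width has an \NP-hard Horn diamond fragment.

\begin{cor}\label{cor:eff}
There is an algorithm that, given $\alpha$ such that $\LL=\lo{S4}\oplus\alpha$ is consistent, correctly reports either that \LD{} is \Pt-complete or that it is \NP-hard.
\end{cor}

\begin{proof}
Find the active rows by checking $\alpha$ on the test frames. Then decide whether $\alpha$ belongs to their upper logics, that is, whether $\LL\subseteq\LL^+$. Apply Theorem~\ref{th:intervals}, followed by Theorem~\ref{th:dia} or Lemma~\ref{lem:choice}.
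\end{proof}

In modal notation, the \emph{concepts} of $\mathcal{EL}$ with one role are built from letters and $\top$ by $\wedge$ and $\Di$. A \emph{TBox} $\fr T$ is a conjunction of implications between concepts. For a class $\fr K$ of frames, the \emph{subsumption problem} asks whether a given implication $\alpha\to\beta$ between concepts is true everywhere in each model on a frame of $\fr K$ in which $\fr T$ is true everywhere.

\begin{cor}\label{cor:el}
Let $\fr K$ be any non-empty class of quasi-orders, and let \LL{} be its modal logic. Subsumption in $\mathcal{EL}$ with one role over $\fr K$ is in \Pt{} if \LL{} lies in one of the seven intervals, and \coNP-hard otherwise.
\end{cor}

\begin{proof}
A subsumption fails if and only if $\Box\fr T\wedge\alpha\wedge\neg\beta$ is \LL-satisfiable. For the direction from right to left, take a model of this formula on a frame of $\fr K$, and make all letters true outside the generated submodel. By reflexivity all concepts are true there, so $\fr T$ is true everywhere. Naming the subconcepts by fresh letters turns the formula into an equisatisfiable Horn diamond formula.

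Conversely, let $\varphi=\varphi_0\wedge\Box\varphi_1$ be as in Lemma~\ref{lem:alg}. Replace $\bot$ by a fresh letter $z$, and add a fresh letter $r$ to each body in $\varphi_0$. The resulting clauses form a TBox, and $\varphi$ is \LL-satisfiable if and only if the subsumption $r\to\Di z$ fails. Now apply Theorem~\ref{th:dia}.
\end{proof}

For the full Horn fragment we must also deal with the first alternative of Theorem~\ref{th:trees}. The formula $\tau_n$ has exponential size, but it is used only to prove that the reduction is correct.

\begin{lem}\label{lem:qbf}
If every $\tau_n$ is \LL-satisfiable, then \LH{} is \PSpace-hard. Consequently, \LH{} is \NP-hard for every branching logic \LL.
\end{lem}

\begin{proof}
Let $\Phi=Q_1v_1\dots Q_nv_n\,\chi$ be a closed quantified Boolean formula, with $\chi$ in conjunctive normal form. We read a binary string $s$ of length $i$ as an assignment to $v_1,\dots,v_i$, and write $\Phi_s$ for the formula that remains after this assignment. Let $\Lambda_i=\{v_i,\neg v_i\}$, and let $\bar\ell$ be the complement of $\ell$.

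We use letters $e_i$ (``a node of level $i$''), $f_i$ (``the remaining formula is false''), $c_\ell$ and $d_\ell$, and $a_{\ell,i}$ for $\ell\in\Lambda_1\cup\dots\cup\Lambda_i$. The Horn formula $\psi$ consists of $e_0$, $f_0\to\bot$, and the clauses
\begin{align}
&\Box^i(c_\ell\to e_i),\quad \Box^i(c_\ell\to a_{\ell,i}),\quad \Box^i(c_\ell\wedge f_i\to d_\ell) && 1\le i\le n,\ \ell\in\Lambda_i,\label{q1}\\
&\Box^i(e_i\to\Di c_\ell) && i<n,\ \ell\in\Lambda_{i+1},\label{q2}\\
&\Box^i(e_i\wedge a_{\ell,i}\to\Box a_{\ell,i+1}) && i<n,\ \ell\in\Lambda_1\cup\dots\cup\Lambda_i,\label{q3}\\
&\Box^i(e_i\wedge\Di d_\ell\to f_i) && Q_{i+1}=\forall,\ \ell\in\Lambda_{i+1},\label{q4}\\
&\Box^i(e_i\wedge\Di d_{v_{i+1}}\wedge\Di d_{\neg v_{i+1}}\to f_i) && Q_{i+1}=\exists,\label{q5}\\
&\Box^n(e_n\wedge\textstyle\bigwedge_{\ell\in\kappa}a_{\bar\ell,n}\to f_n) && \kappa\text{ a clause of }\chi.\label{q6}
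\end{align}
It has polynomial size. We show that it is \LL-satisfiable if and only if $\Phi$ is true.

Let $\psi$ be true at $w$ in any model. Say that $u$ \emph{carries} a string $s$ of length $i$ if $u$ is reachable from $w$ in $i$ steps, and satisfies $e_i$ and every $a_{\ell,i}$ with $s\models\ell$. By~\eqref{q1}--\eqref{q3}, if $u$ carries $s$ and $i<n$, then for each $b$ some successor of $u$ carries $sb$ and satisfies $c_\ell$, for the $\ell\in\Lambda_{i+1}$ with $sb\models\ell$. By downward induction on $i$, using~\eqref{q1} and~\eqref{q4}--\eqref{q6}, a world that carries $s$ satisfies $f_i$ whenever $\Phi_s$ is false. Since $w$ carries $\varepsilon$ and falsifies $f_0$, the formula $\Phi$ is true.

Conversely, let $\Phi$ be true, and let $\tau_{n+1}$ be true at $w$ in an \LL-model. With $s$ ranging over the strings of length $i$, substitute
\[
e_i\mapsto\bigvee_s p_s,\qquad
f_i\mapsto\bigvee_{\Phi_s\text{ false}}p_s,\qquad
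a_{\ell,i}\mapsto\bigwedge_{s\not\models\ell}\neg p_s,
\]
and, for $\ell\in\Lambda_i$,
\[
c_\ell\mapsto\bigvee_{s\models\ell}p_s,\qquad
d_\ell\mapsto\bigvee_{s\models\ell,\ \Phi_s\text{ false}}p_s .
\]
From now on we read these letters as their substitutes. Then $e_0$ is true and $f_0$ is false at $w$.

Let $u$ be reachable from $w$ in $i\le n$ steps. At most one $p_s$ with $|s|=i$ holds at $u$, because $p_t$ forces $\Di p_{t0}$, which excludes $p_s$ for $s\ne t$. If none holds, the bodies of all clauses \eqref{q1}--\eqref{q6} with prefix $\Box^i$ are false at $u$.

Suppose that $p_s$ holds at $u$. Then $e_i$ holds, $f_i$ holds if and only if $\Phi_s$ is false, and $a_{\ell,i}$ holds if and only if $s\models\ell$. The last condition also describes $c_\ell$ for $\ell\in\Lambda_i$. This gives~\eqref{q1} and~\eqref{q6}. If $i<n$, the letters $p_t$ with $|t|=i+1$ that hold at some successor of $u$ are exactly $p_{s0}$ and $p_{s1}$. This gives~\eqref{q2} and~\eqref{q3}. It also shows, for $\ell\in\Lambda_{i+1}$ and the $b$ with $sb\models\ell$, that $\Di d_\ell$ holds at $u$ if and only if $\Phi_{sb}$ is false. This gives~\eqref{q4} and~\eqref{q5}. Hence an instance of $\psi$ is true at $w$.

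The second claim now follows from Theorem~\ref{th:trees} and Lemma~\ref{lem:choice}.
\end{proof}

\begin{thm}\label{th:horn}
Let $\LL\supseteq\lo{T}$ be a consistent normal logic. The satisfiability problem for \LH{} is \Pt-complete if \LL{} is \lo{S5} or \lo{Triv}, and \NP-hard otherwise.
\end{thm}

\begin{proof}
The upper bounds were recalled in the proof of Theorem~\ref{th:dia}. Let \LL{} be different from \lo{S5} and \lo{Triv}.

If $\Di\Box q\to\Box q$ is not in \LL, then $\Di\Box q\wedge\Di\neg q$ is true at some world of a reflexive \LL-model. By reflexivity, this world satisfies $\Di^k\theta\wedge\Box^k\Di\top$ for every $k$. So \LL{} is branching, and Lemma~\ref{lem:qbf} applies.

Otherwise \LL{} contains $\lo{T}\oplus(\Di\Box q\to\Box q)=\lo{S5}$. Then $\fr I$ is not an \LL-frame, whereas it is a frame of every logic in the last five intervals of~\eqref{eq:seven}. By Theorem~\ref{th:dia}, already \LD{} is \NP-hard.
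\end{proof}

For transitive logics the same method gives a sufficient condition for hardness, though not a full classification.

\begin{thm}\label{th:k4}
If a normal logic $\LL\supseteq\lo{K4}$ contains none of the formulas $\Box^n(\Di\Box q\to\Box\Box q)$, $n\ge0$, then \LH{} is \NP-hard.
\end{thm}

\begin{proof}
Suppose first that $\Di\Box\bot\wedge\Di\Di\top$ is \LL-satisfiable. Take $\gamma=\Di p$, $N_1=\Box(p\wedge\Di\top\to\bot)$, and $N_2=\Box(p\wedge\Box q\to\bot)$. Their conjunction is unsatisfiable. For compatibility, substitute $\Box\bot$ for $p$ in $\gamma\wedge N_1$, and $\Di\top$ for $p$ and $\bot$ for $q$ in $\gamma\wedge N_2$. So Lemma~\ref{lem:choice} applies.

Otherwise $\Di\Di\top\to\Box\Di\top$ belongs to \LL. By hypothesis, for each $n$ the formula $\Di^n\theta$ is true at a world $w$ of a transitive \LL-model. Transitivity gives $\Di\theta\to\theta$, so $w$ satisfies $\Di^k\theta$ for all $k\le n$. It also satisfies $\Di\Di\top$, hence $\Box\Di\top$, and hence every $\Box^k\Di\top$. So \LL{} is branching, and Lemma~\ref{lem:qbf} applies.
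\end{proof}

Some assumption on the base logic is needed for a dichotomy. Recall that no problem in $\Pt/\mathrm{poly}$ is \NP-hard unless the polynomial hierarchy collapses~\cite{KL80}.

\begin{thm}\label{th:k}
There is a normal logic \LL{} such that the satisfiability problems for \LH{} and \LD{} are undecidable and belong to $\Pt/\mathrm{poly}$.
\end{thm}

\begin{proof}
Fix an undecidable set $A$ of positive integers. For $n,k\ge1$, let $\fr S_{n,k}$ be the irreflexive and intransitive tree in which the root has $k$ disjoint branches, each a path of $n$ worlds. Let \LL{} be the logic of the frames $\fr S_{n,k}$ with $k=1$ or $n\in A$. The Horn diamond formula
\[
\Di p\wedge\Di q\wedge\Box(p\wedge q\to\bot)\wedge\Di^n\top\wedge(\Di^{n+1}\top\to\bot)
\]
is \LL-satisfiable if and only if $n\in A$. This proves undecidability.

A Horn formula $\varphi$ of length $m$ does not distinguish between values $n>m$, and $A$ contains such values. With $A\cap[1,m]$ as advice, it therefore suffices to decide in polynomial time whether $\varphi$ is satisfiable at the root of a given path, and whether, for a given $n\le m+1$, it is satisfiable at the root of some $\fr S_{n,k}$. On a path, a literal at a world amounts to $\top$, $\bot$, or a letter at a specific world. So the first question is propositional Horn satisfiability.

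For the second question, take a model on $\fr S_{n,k}$. For each literal $\Di\lambda$ or $\Box\lambda$ of a prefix-free clause, select a branch that witnesses $\Di\lambda$ or refutes $\Box\lambda$ at the root, respectively, or an arbitrary branch if there is none. Disjoint copies of the selected branches and of one further branch still form a model of $\varphi$. So we may fix the frame, and require each head $\Di\lambda$ at the root to be witnessed on its own branch. A literal $\Di\lambda$ in a body at the root is replaced by a fresh variable, implied by $\lambda$ at each successor. A literal $\Box\lambda$ at the root is a conjunction. The result is again a propositional Horn formula of polynomial size.
\end{proof}

We end with the Horn box fragment. Above \lo{S4}, the idea behind the pre-linear models of~\cite{BMS18}, namely intersecting the valuations of the successors, gives models with two worlds.

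\begin{thm}\label{th:box}
For every consistent normal logic $\LL\supseteq\lo{S4}$, the satisfiability problem for \LB{} is \Pt-complete.
\end{thm}

\begin{proof}
The case of \lo{Triv} is clear. Otherwise, by Lemma~\ref{lem:test}, a row of Table~\ref{tab:rows} other than the first is active. Since $\fr D$, $\fr E$, and $\fr E'$ map onto $\fr I$, one of $\fr I$ and $\fr C$ is an \LL-frame. Name the worlds of either frame $0$ and $1$, with $0$ a root.

Let a Horn box formula $\varphi$ be true at $w$ in a reflexive and transitive model. Make a letter $p$ true at $0$ if $w\Vdash p$, and at $1$ if $w\Vdash\Box p$. On both frames, a diamond-free positive literal $\lambda$ is then true at $0$ if and only if $w\Vdash\lambda$, and at $1$ if and only if $w\Vdash\Box\lambda$. So the implication in each clause holds at $0$. If the clause has a non-empty prefix, the implication also holds at $1$, because $\Box$ distributes over it and $\Box\bot$ is false at $w$. Thus $\varphi$ is true at $0$ on both frames.

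It follows that $\varphi$ is \LL-satisfiable if and only if it is satisfiable at the root of $\fr I$. This is an instance of propositional Horn satisfiability.
\end{proof}

Neither reflexivity nor transitivity alone is enough.

\begin{thm}\label{th:undec}
There are a normal extension of \lo{T} and a normal extension of \lo{K4} for which satisfiability of core box formulas is undecidable.
\end{thm}

\begin{proof}
For the first logic, fix a non-computable real $\rho\in(0,2)$, and take the logic of the reflexive frame $(\mathbb R^2,R)$, where
\[
(x,y)\,R\,(x+a,y+b)\quad\Longleftrightarrow\quad a\le1,\ \ b\le1,\ \ a+b\le\rho .
\]
For $k\ge1$, the relation $R^k$ is obtained by multiplying the three bounds by $k$. For $j,k\ge1$, consider
\[
\varphi_{j,k}=\Box p\wedge(q\to\bot)\wedge\Box(\Box^{j+1}p\to\Box^kq).
\]
By translation invariance we may evaluate it at the origin $o$. By monotonicity we may assume that $p$ holds exactly on $R[o]$, and that $q$ fails only at $o$. So $\varphi_{j,k}$ is unsatisfiable if and only if some $v=(x,y)$ has $R^{j+1}[v]\subseteq R[o]$ and $v\,R^k\,o$. (Such a $v$ lies in $R[o]$ by reflexivity.)

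The inclusion holds if and only if $x,y\le-j$. For necessity, consider the worlds $v\pm(j+1,-j-1)$. For sufficiency, note that $-2j+(j+1)\rho\le\rho$. Hence a suitable $v$ exists if and only if $(-j,-j)\,R^k\,o$, that is, $2j\le k\rho$. So $\varphi_{j,k}$ is satisfiable if and only if $\rho<2j/k$, and this is undecidable.

For the second logic, fix an undecidable set $A$ of positive integers, and let $f(m)=|A\cap[1,m]|$. Let $\fr G_m$ be the transitive chain that consists of a \emph{stem} of $m+1$ irreflexive worlds, then one reflexive world, and then a \emph{tail} of $f(m)$ irreflexive worlds. Take the logic of all the frames $\fr G_m$. For $0\le j<n$, consider
\[
\psi_{n,j}=\Box^{n+1}p\wedge(\Box^np\to\bot)\wedge\Box(q\to\bot)\wedge\Box(\Box^{j+1}q\to\Box^jq).
\]
It is satisfiable at a world $w$ if and only if: (i) some world is reachable from $w$ in $n$ steps but not in $n+1$ steps; and (ii) $w$ has no successor whose longest outgoing path has length exactly $j$.

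In the tail, (i) contradicts (ii) because $j<n$. At the reflexive world, (i) fails. Some world of the stem satisfies (i) if and only if $m\ge n$, and the worlds of the stem satisfy (ii) if and only if $f(m)\le j$. As $f$ is monotone, $\psi_{n,j}$ is satisfiable if and only if $f(n)\le j$. Since $f(n)\le n$, a decision procedure would compute $f$, and so decide $A$.
\end{proof}

The results of this section are collected in Table~\ref{tab:summary}.

\begin{table}[t]
\centering\small
\begin{tabular}{l|p{4.4cm}|p{4.2cm}|p{3.2cm}}
above & Horn & Horn diamond & Horn box\\ \hline
\lo{S4} & \Pt-complete for \lo{S5} and \lo{Triv}, otherwise \NP-hard & \Pt-complete in seven intervals, otherwise \NP-hard & always \Pt-complete\\ \hline
\lo{T} & as for \lo{S4} & not classified & can be undecidable\\ \hline
\lo{K4} & partial result (Theorem~\ref{th:k4}) & not classified & can be undecidable\\ \hline
\lo{K} & can be undecidable and in $\Pt/\mathrm{poly}$ & can be undecidable and in $\Pt/\mathrm{poly}$ & can be undecidable
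\end{tabular}
\caption{Satisfiability in the consistent normal extensions of four base logics.}\label{tab:summary}
\end{table}

\section{Conclusions}

In this paper we asked which modal logics become tractable under the three Horn restrictions, and found three different answers. Assuming $\Pt\ne\NP$, the full Horn fragment is tractable for exactly two consistent reflexive logics. Above \lo{S4}, removing boxes from the literals raises the number of tractable fragments to seven, while removing diamonds makes every logic tractable. The product of models, used in~\cite{BMS18} to separate fragments, also explains the boundary in the Horn diamond case: above \lo{S4}, if a pre-lattice is a frame of the logic and its square is not, then the fragment is \NP-hard.

\medskip

Several cases remain open. We do not know whether the Horn diamond fragment has a dichotomy over all extensions of \lo{T} or of \lo{K4}, or whether the Horn fragment has one over the transitive logics not covered by Theorem~\ref{th:k4}. The logics in Theorem~\ref{th:undec} are built from non-computable parameters, and it would be interesting to know whether finitely axiomatizable examples exist. Finally, our method uses clauses with three or more literals in Lemma~\ref{lem:choice}, so a corresponding classification of the Krom and core fragments would need a different argument.

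\end{document}
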